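# Near-Ties, Masks, and the Sharp Depth Scaling of Transformer Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the end-to-end sensitivity of a deep Gaussian-initialized transformer depends on the sharpness of its attention. The model has finite width, $N$ layers, $H$ heads, $L$ pairwise separated input tokens, residual scale $\alpha\le N^{-1/2}$, softmax temperature $\tau$, and either normalization placement. As attention sharpens, the log-sensitivity has order $N\alpha^2\sqrt{\log L}/\tau$ until $\tau$ reaches $\tau_*=\alpha/\sqrt H$. There it attains its maximal order $\Gamma\sqrt{\log L}$, where $\Gamma=N\alpha\sqrt H$. Consequently, sensitivity is bounded at every temperature if and only if $\alpha=O(1/(N\sqrt{H\log L}))$. Below $\tau_*$, the answer depends on the context and the mask. At fixed length, further sharpening restores stability. On long contexts of nearly orthogonal tokens it does not: up to powers of $\log L$, the log-sensitivity is $\Gamma$ without a mask and $\Gamma^{1/(2-\nu)}$ under the causal mask, where $\nu=\log\tau_*/\log\tau$. The growth comes from rare attention rows whose two largest logits nearly tie.

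## 1 Introduction

Growing attention logits accompany many failures of transformer training [Zhai et al., 2023; Wortsman et al., 2024]. A standard defense against instability is to shrink the residual branches with depth, but the prescriptions disagree [Radford et al., 2019; Wang et al., 2022; Dey et al., 2025]. We ask three questions about how these two scales interact. How large is the end-to-end Jacobian when attention is sharp? Which residual scale controls it regardless of the size of the logits? And can attention protect the network by becoming so sharp that the softmax saturates?

Existing theory answers parts of these questions. *Lipschitz analyses* [Kim et al., 2021; Castin et al., 2024; Emadi, 2026] bound one layer. Emadi shows that the softmax Jacobian has $\ell_\infty\to\ell_1$ norm exactly $\theta(p)/\tau$, where $\theta(p)=4\max_I p(I)(1-p(I))$, and derives length-independent layer bounds. The uniform versions of these bounds diverge as $\tau\to0$. That paper also records the withdrawal of a depth-scaling theorem, and cautions that the residual identity term need not bound gradients from below. *Signal-propagation theories* [Noci et al., 2022; Cowsik et al., 2024; Giorlandino and Goldt, 2025] track second moments, which rare events can dominate. *Diffusion limits* [Fedorov et al., 2026; Koubbi et al., 2026] describe the forward pass as $\alpha\to0$. In that setting, Scardala et al. [2026] compute pathwise Lyapunov exponents at configurations where all tokens coincide. Changes in the attention weights have no first-order effect at such configurations.

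**Our approach: following near-ties through depth.** A sharp attention row has $\theta(p)$ of order one with probability about $\tau\sqrt{\log L}$. Such a row adds a perturbation of relative size $\tau_*/\tau$. A typical row instead copies the perturbation of one token, scaled by $\tau_*$. Copies are small, but each is a new opportunity to meet a near-tie. We measure this competition from above by fractional moments, and from below by following a population of perturbed tokens.

**Contributions.**

**(1) A lower bound from the identity path.** With high probability, the branch contributions to a token's perturbation accumulate without cancellation, for both pre-LN and post-LN (Lemmas 2.2–2.3).

**(2) Temperature-free softmax sensitivity.** For separated tokens, the mean of $\theta(p)/\tau$ is $O(\sqrt{\log L})$ at every temperature, and this order is attained (Theorem 3.1).

**(3) A necessary and sufficient depth scaling.** We prove end-to-end bounds that match in $N,\alpha,H,L$ and $\tau$ for sharp attention down to $\tau_*$. They identify the critical residual scale $1/(N\sqrt{H\log L})$ (Theorem 4.1, Corollary 4.2).

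**(4) Mask-dependent exponents.** Below $\tau_*$, we find three different growth laws: one at fixed length, one for long unmasked contexts, and one for long causal contexts (Theorems 4.3–4.4).

## 2 Geometric Framework

This section fixes the model and establishes the pathwise estimates used throughout. Proofs are in Appendix A.

**Notation.** Hidden states are divided by $\sqrt d$, so the Euclidean norm $|\cdot|$ is the RMS magnitude of a token. We assume $L\ge2$ and write $\ell=\log(eL)$ and $d=Hd_h$. A dot denotes a directional derivative with respect to the input.

### 2.1 Model and Sensitivity

Let $u_i=x_i/|x_i|$ be the RMS-normalized token. The sublayers $n=0,\dots,2N-1$ act by
$$x_i^{n+1}=x_i^n+\alpha\, r_i^n\, W_n^O o_i^n .$$
Pre-LN is the choice $r_i^n=1$. Post-LN is the choice $r_i^n=|x_i^n|$, because $u_i^{n+1}$ is then the normalization of $u_i^n+\alpha W^O_no_i^n$. The output is $(u_i^{2N})_{i\le L}$.

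Even sublayers are attention sublayers, with $o_i=(W_h^Vy_{ih})_{h\le H}$ and
$$y_{ih}=\sum_{j\in\mathcal V_i}p_{ijh}u_j,\qquad (p_{ijh})_{j\in\mathcal V_i}=\operatorname{softmax}\Big(\frac{\langle W_h^Qu_i,W_h^Ku_j\rangle}{\tau\sqrt{d_h}}\Big)_{j\in\mathcal V_i}.$$
Here $\mathcal V_i=\{1,\dots,L\}$ (unmasked) or $\mathcal V_i=\{1,\dots,i\}$ (causal). Odd sublayers are feed-forward, with $o_i=\phi(W^Fu_i)/\sqrt{d_f}\in\mathbb R^{d_f}$ and $d_f\ge d$. The activation is $C^1$ with $\phi(0)=0$ and $|\phi'|\le2$, which includes GELU and SiLU.

All weights are independent centered Gaussians. Entries of $W^Q,W^K,W^F$ have variance $1$, and entries of $W^V,W^O$ have variance $1/d$. In our units this is fan-in initialization. Lowering $\tau$ is equivalent to enlarging the query and key weights.

**Standing assumptions.** The input is any fixed sequence of unit vectors with $|\langle x_i^0,x_j^0\rangle|\le1-\kappa_0$ for $i\ne j$, where $\kappa_0>0$. Normalized sums of standard Gaussian token and position embeddings have this property with high probability, even when words repeat. We also assume
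$$\alpha^2N\le1,\qquad \alpha\sqrt H\le\tau_0:=c_0\ell^{-5/2},\qquad d_h\ge\ell,\qquad d\ge C_0\log(LN).\tag{1}$$
The positive constants $c,C,C_0,\kappa$ depend only on $\kappa_0$, and $c,C$ may change between occurrences. The constant $c_0\le1/10$ is chosen last, sufficiently small in terms of $\kappa_0$.

**Definition 2.1 (End-to-end sensitivity).** Let the $\dot x_i^0$ be independent uniform unit vectors orthogonal to the respective $x_i^0$, independent of the weights. Put
$$t_i^n=|\dot u_i^n|,\qquad S_i=t_i^{2N},\qquad S=\max_iS_i .$$

Thus $S$ is the output perturbation in the block-$\infty$/RMS norm of Emadi [2026]. Let $\|J\|$ be the induced norm of the end-to-end Jacobian on tangent perturbations. With probability at least $1-\delta$,
$$S\le\|J\|\le CL\sqrt d\,S/\delta.\tag{2}$$
Our estimates of $\log S$ therefore hold for $\log\|J\|$ up to an additive $O(\log(Ld/\delta))$.

### 2.2 The Identity Path as a Lower Bound

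Normalization discards the radial part of a perturbation. We therefore track the area spanned by a token and its derivative. For $M\in\mathbb R^{d\times2}$, let $\operatorname{area}(M)=\det(M^\top M)^{1/2}$.

**Lemma 2.2 (Residual updates expand area).** Let $d\ge12$, let $M\in\mathbb R^{d\times 2}$ have rank two, and let $Z\in\mathbb R^{d'\times2}$. If $W\in\mathbb R^{d\times d'}$ has independent $N(0,1/d)$ entries, then for every nonzero $e\in\mathbb R^2$,
$$\mathbb E\operatorname{area}(M+WZ)^{-d/4}\le\Bigg(\operatorname{area}(M)\sqrt{1+\frac{|Ze|^2}{2|Me|^2}}\Bigg)^{-d/4}.$$

Let $\mathcal F_n$ be generated by the input perturbation and the weights of the sublayers before $n$. For each token and sublayer, define
$$\lambda=\langle x,\dot x\rangle/|x|^2-\dot r/r,\qquad z=\dot o-\lambda o.$$
The scalar $\lambda_i^n$ is $\mathcal F_n$-measurable.

**Lemma 2.3 (Regular trajectories).** For suitable constants, let $\mathcal G_n\in\mathcal F_n$ be the event that the following hold for all $0\le a\le b\le n$ and $i\ne j$:

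- **(G1)** $c\le|x_i^b|\le C$ and $|\langle u_i^b,u_j^b\rangle|\le1-\kappa$;
- **(G2)** $|u_i^b-u_i^a|\le C\alpha\sqrt{b-a}$;
- **(G3)** $\displaystyle t_i^b\ge c\,t_i^a\prod_{k=a}^{b-1}\Big(1+c\,\alpha^2|z_i^k|^2/(t_i^k)^2\Big)^{1/2}$.

Then $\mathbb P(\mathcal G_{2N})\ge1-e^{-cd}$ for every $\tau>0$.

By (G3), a perturbation that reaches a token never again shrinks by more than a constant factor.

## 3 Average Softmax Sensitivity

In this section, $u_1,\dots,u_L$ are unit vectors with $\langle u_j,u_k\rangle\le1-\kappa$ for $j\neq k$. Let $g$ be a standard Gaussian vector, $G_j=\langle g,u_j\rangle$, and $p=\operatorname{softmax}(G/\tau)$. Write
$$B_j=p_j(1-p_j),\qquad D_j=\log\frac{p_j}{1-p_j}.$$
Proofs are in Appendix B.

**Theorem 3.1 (Frequency of bisectable rows).**

1. For every $\tau>0$, $\ \mathbb E\,\theta(p)/\tau\le2\sqrt{2\log L}/\kappa$.
2. If $\tau\le\kappa/(4\sqrt{2\log L})$, then for every $m>0$,
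$$\mathbb P(0<D_j\le m\text{ for some }j)\ge c\min\{1,m\tau\sqrt{\log L}\}.$$
On this event, $\theta(p)\ge4B_j\ge e^{-m}$.

Sharpening therefore makes sensitive rows rarer and individually more sensitive, while the mean sensitivity stays of order $\sqrt{\log L}$. The causal mask requires one further estimate, which says that few tokens dominate all of their predecessors.

**Lemma 3.2 (Few records).** Let $p^{(j)}=e^{G_j/\tau}/\sum_{k\le j}e^{G_k/\tau}$. Then
$$\sum_{j\le L}\mathbb E\,p^{(j)}\le C\ell(1+\tau\sqrt\ell).$$

## 4 End-to-End Stability Analysis

We now propagate these estimates through depth. Every statement holds for both normalization placements, and proofs are in Appendix C. Define
$$\tau_*=\frac{\alpha}{\sqrt H},\qquad A=\frac{\tau_*}{\tau},\qquad \Gamma=N\alpha\sqrt H,\qquad \Lambda(\tau)=NH\tau\sqrt\ell\,\log^2(1+A).$$

### 4.1 The Critical Temperature and the Critical Residual Scale

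**Theorem 4.1 (Depth–temperature law).** Under either mask:

**(a)** For every $\tau>0$, token $i$ and $\delta\in(0,1)$, with probability at least $1-\delta-e^{-cd}$,
$$\log S_i\le C\min\Big\{N\alpha^2\Big(\frac{\sqrt\ell}{\tau}+\ell^3\Big),\ \Gamma\sqrt\ell\Big\}+\log\frac C\delta.$$

**(b)** For every $\tau\le\tau_0$, with probability at least $1-e^{-c\Lambda(\tau)/\log(2+A)}-e^{-cd}$,
$$\log S_L\ge c\Lambda(\tau)-C.$$

For $\tau_*\le\tau\le\tau_0$, both leading terms have order $N\alpha^2\sqrt\ell/\tau$. At $\tau=\tau_*$ this equals $\Gamma\sqrt\ell$, which by (a) is the largest order possible at any temperature.

**Corollary 4.2 (Necessary and sufficient depth scaling).** Consider a sequence of models and inputs satisfying the standing assumptions, with $\kappa_0$ fixed and $d\to\infty$. Then $S_L$ is bounded in probability for every sequence of temperatures if and only if
$$\alpha=O\Big(\frac1{N\sqrt{H\log L}}\Big).$$

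At fixed $H$ and $L$, the GPT-2 scale $\alpha\asymp N^{-1/2}$ gives sensitivity $\exp\Theta(N^{1/2})$ at its critical temperature. DeepNorm, whose effective scale is $\alpha\asymp N^{-3/4}$, gives $\exp\Theta(N^{1/4})$.

### 4.2 Below the Critical Temperature

At fixed length, the lower bound of Theorem 4.1 remains sharp.

**Theorem 4.3 (Fixed context).** Under either mask, for every $\tau>0$ and $\delta\in(0,1)$, with probability at least $1-\delta-e^{-cd}$,
$$\log S\le CL^2(\Lambda(\tau)+1)/\delta.$$

Since $\Lambda(\tau)\to0$ as $\tau\to0$, saturation eventually stabilizes a short context. Long contexts behave differently.

**Theorem 4.4 (Long contexts).** Suppose that $d_h\ge\ell^3$, $\Gamma\ge1$ and $L^{-1/2}\le\tau\le\tau_*$. Put $\nu=\log\tau_*/\log\tau\in(0,1]$ and
$$\Xi=\begin{cases}\Gamma&\text{without a mask},\\ \Gamma^{1/(2-\nu)}&\text{under the causal mask}.\end{cases}$$

**(a)** With probability at least $1-1/L-e^{-cd}$, $\ \log S\le C\ell^7\,\Xi$.

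**(b)** If $|\langle x_i^0,x_j^0\rangle|\le1/\ell$ for $i\ne j$, then with probability at least $1-e^{-c\Xi/\ell^2}-e^{-cd}$,
$$\log S\ge c\,\Xi/\ell^2-C.$$

Independent uniform input tokens satisfy the hypothesis of (b) with high probability when $d\ge C\ell^3$.

### 4.3 Discussion

Fix $H$, and take $\alpha=N^{-1/2}$ and $\tau=N^{-b}$. For long contexts, take nearly orthogonal inputs and let $L\ge N^{2b}$ be polynomial in $N$. Under the width conditions above, the theorems give $\log S=N^{\chi+o(1)}$ in probability, with $\chi$ as follows.

| Context | $0<b\le1/2$ | $b>1/2$ |
|---|---|---|
| Fixed length | $b$ | $1-b$ for $b<1$; $S$ is bounded for $b>1$ |
| Long, causal | $b$ | $b/(4b-1)$ |
| Long, unmasked | $b$ | $1/2$ |

The causal exponent can be read off from the proof. Ignoring logarithms, copies contribute $NH\tau_*^s$ to the logarithm of the $s$-th moment, and near-ties contribute $NH\tau A^s$. Without a mask, these balance at $s=1$. Under the causal mask, a chain of $k$ copies must be ordered in position as well as in depth. This replaces $\sum_kx^k/k!$ by $\sum_kx^k/k!^2$, so the first contribution is replaced by its square root. The new balance gives $\Gamma^{1/(2-\nu)}$.

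## 5 Conclusion

For sharp attention at initialization, sensitivity reaches its maximal order at $\tau_*=\alpha/\sqrt H$. The critical residual scale for stability at all temperatures is $1/(N\sqrt{H\log L})$. Beyond $\tau_*$, saturation removes the instability at fixed length, weakens it in long causal contexts, and leaves its exponent unchanged in long unmasked contexts. Normalization placement does not change any of these laws.

**Limitations.** The weights are Gaussian, so temperature is only a proxy for logit growth during training. We use RMS normalization with unit gain and no numerical offset, and do not treat $\alpha^2N\gg1$. Constants are not optimized. Theorem 4.4 is sharp up to powers of $\log L$, and its lower bound requires nearly orthogonal inputs. The crossover at $\tau<L^{-1/2}$ with growing $L$ remains open.

## References

- S. Alekseev. Subcritical signal propagation at initialization in normalization-free transformers. arXiv:2604.11890, 2026.
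- G. Casella and J. T. Hwang. Limit expressions for the risk of James–Stein estimators. *Canad. J. Statist.*, 1982.
- V. Castin, P. Ablin, and G. Peyré. How smooth is attention? *ICML*, 2024.
- S. Chen, Z. Lin, Y. Polyanskiy, and P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.
- V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 2015.
- A. Cowsik, T. Nebabu, X.-L. Qi, and S. Ganguli. Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579, 2024.
- B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.*, 1988.
- N. Dey et al. Don't be lazy: CompleteP enables compute-efficient deep transformers. arXiv:2505.01618, 2025.
- S. M. Emadi. Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849, 2026.
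- L. Fedorov, M. E. Sander, R. Elie, P. Marion, and M. Laurière. Clustering in deep stochastic transformers. arXiv:2601.21942, 2026.
- A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333, 2025.
- H. Kim, G. Papamakarios, and A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021.
- H. Koubbi, B. Geshkovski, and P. Rigollet. Homogenized transformers. arXiv:2604.01978, 2026.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- P. Marion, A. Fermanian, G. Biau, and J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.
- L. Noci et al. Signal propagation in transformers: theoretical perspectives and the role of rank collapse. *NeurIPS*, 2022.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Radford et al. Language models are unsupervised multitask learners. OpenAI, 2019.
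- M. Scardala, M. Romito, A. Agazzi, and G. Bruno. Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652, 2026.
- H. Wang et al. DeepNet: scaling transformers to 1,000 layers. arXiv:2203.00555, 2022.
- M. Wortsman et al. Small-scale proxies for large-scale transformer training instabilities. *ICLR*, 2024.
- S. Zhai et al. Stabilizing transformer training by preventing attention entropy collapse. *ICML*, 2023.

## Appendix A. Proofs for Section 2: Geometric Framework

**Proof of Lemma 2.2.** For $v\in\mathbb R^D$ and $0<a<D-2$, the function $f(v,t)=(|v|^2+(D-2-a)t)^{-a/2}$ satisfies $\frac12\Delta f\le\partial_tf$. Itô's formula and Fatou's lemma give, for a standard Gaussian $g$,
$$\mathbb E|v+\sqrt t\,g|^{-a}\le(|v|^2+(D-2-a)t)^{-a/2}.\tag{3}$$

The claim is invariant under $(M,Z,e)\mapsto(MT,ZT,T^{-1}e)$ for invertible $T$. By simultaneous diagonalization, we may assume that $M$ has orthonormal columns $m_1,m_2$, and that $Z$ has orthogonal columns with $|z_1|\le|z_2|$. Then $|Ze|/|Me|\le|z_2|$, and $Wz_1,Wz_2$ are independent isotropic Gaussians.

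Area is the length of one column times the length of the other column's orthogonal component. We can therefore apply (3) twice, with $D=d-1$ and $a=d/4$. Averaging over $Wz_1$ gives at most $\operatorname{area}(m_1,m_2+Wz_2)^{-d/4}$. Averaging this over $Wz_2$ gives at most $(1+|z_2|^2/2)^{-d/8}$, since $D-2-a\ge d/2$. ∎

**Proof of Lemma 2.3.** In an attention sublayer, $|o_i|^2$ is stochastically dominated by $\chi_d^2/d$. In a feed-forward sublayer, it is dominated by $4\chi^2_{d_f}/d_f$. Hence each bound $|o_i^n|\le4$ fails with probability at most $e^{-cd}$. Stop the process at the first failure, which is decided before $W_n^O$ is revealed.

For a unit vector $u$ and $v=\alpha^2|o|^2\le1/2$, the inequality $|y|^d\le e^{d(|y|^2-1)/2}$ gives
$$\mathbb E|u+\alpha W^Oo|^d\le(1-v)^{-d/2}e^{dv/(2-2v)}\le e^{2dv}.$$
The stopped post-LN process therefore has $\mathbb E|x_i^n|^d\le e^{64d}$. So each bound $r_i^n\le e^{65}$ fails with probability at most $e^{-d}$, and we stop at such a failure too.

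For both placements, the stopped increments are conditionally centered isotropic Gaussians with coordinate variance at most $C\alpha^2/d$. Every unit linear functional of $x_i^b-x_i^a$ is thus sub-Gaussian with variance proxy $C\alpha^2(b-a)/d$. A union bound over a $\frac12$-net of size $5^d$ gives $|x_i^b-x_i^a|\le C\alpha\sqrt{b-a}$, except with probability $e^{-d}$. In particular, $|x_i^b|\le C$.

Now apply Lemma 2.2 successively to the pair $(x_i,x_j)$ in the original process. By Markov's inequality, its area at time $b$ is at least half its initial area, except with probability $2^{-d/4}$. Together with the preceding bounds, this gives (G1) and then (G2).

Finally, take $M=(x,\dot x)$, $Z=\alpha(ro,\ r\dot o+\dot ro)$ and $e=(-\langle x,\dot x\rangle/|x|^2,\,1)$. Then
$$\operatorname{area}(M)=|x|^2t,\qquad |Me|=|x|t,\qquad Ze=\alpha rz.$$
Lemma 2.2 shows that $t$ stays positive almost surely. Iterating it and applying Markov's inequality gives, except with probability $2^{-d/4}$,
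$$|x^b|^2t^b\ge\frac12|x^a|^2t^a\prod_{k=a}^{b-1}\Big(1+\frac{\alpha^2(r^k)^2|z^k|^2}{2|x^k|^2(t^k)^2}\Big)^{1/2}.$$
With (G1), this is (G3). There are at most $CL^2N^2$ exceptional events, so (1) completes the proof. ∎

**Proof of (2).** The first inequality is immediate. Choose $i$ and a unit vector $e$ with $\|J\|=\sum_j|J_{ij}^\top e|$, and then $j$ with $|J_{ij}^\top e|\ge\|J\|/L$. Given the weights and all input perturbations except $\dot x_j^0$, the variable $\langle e,\dot u_i^{2N}\rangle$ has density at most $CL\sqrt d/\|J\|$. ∎

## Appendix B. Proofs for Section 3: Average Softmax Sensitivity

Let $\Phi$ be the standard normal distribution function. Besides Gaussian integration by parts, we use four standard facts [Ledoux and Talagrand, 1991; O'Donnell, 2014].

- *Isoperimetry.* If $\mathcal A'$ contains the $\eta$-neighborhood of $\mathcal A$, then $\Phi^{-1}(\mathbb P(g\in\mathcal A'))\ge\Phi^{-1}(\mathbb P(g\in\mathcal A))+\eta$.
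- *Concentration.* A $1$-Lipschitz function of $g$ falls $w$ below its mean with probability at most $e^{-w^2/2}$.
- *Sudakov's inequality.* $\mathbb E\max_jG_j\ge c\min_{j\ne k}|u_j-u_k|\sqrt{\log L}$.
- *Hypercontractivity.* Let $g,\tilde g$ be jointly Gaussian standard vectors with cross-covariance $\gamma I$. If $\mathcal A,\tilde{\mathcal A}$ have Gaussian measure $\pi$, then $\mathbb P(g\in\mathcal A,\tilde g\in\tilde{\mathcal A})\le\pi^{2/(1+|\gamma|)}$.

Write $G_*=\max_j|G_j|$, and let $\partial_j$ denote differentiation in $g$ along $u_j$. The vector $\tau\nabla D_j$ is $u_j$ minus a convex combination of the other tokens. Hence
$$\partial_jD_j\ge\kappa/\tau,\qquad|\nabla D_j|\le2/\tau,\qquad\partial_jp_j\ge\kappa B_j/\tau.\tag{4}$$

**Proof of Theorem 3.1.** Integration by parts gives
$$\frac\kappa\tau\sum_j\mathbb EB_j\le\sum_j\mathbb E\,\partial_jp_j=\mathbb E\sum_jp_jG_j\le\sqrt{2\log L}.$$
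Since $\theta(p)\le4\sum_{j<k}p_jp_k=2\sum_jB_j$, part 1 follows.

For part 2, the events $\{D_j>0\}$ are disjoint. If none occurs, then $\sum_jB_j\ge1/2$. By the last display and Markov's inequality, $\sum_j\mathbb P(D_j>0)\ge1/2$.

On $\{D_j>0\}$, the score $G_j$ is the largest. Put $2w=\mathbb E\max_kG_k\ge c\sqrt{\log L}$. Splitting according to whether $G_j\ge w$ gives
$$\mathbb P(D_j>0)\le\min\{1/2,\,2e^{-w^2/2}\}.$$
For $x\le0$ we have $(\log\Phi)'(x)\ge\max\{\sqrt{2/\pi},|x|\}$. This derivative is therefore at least $c\sqrt{\log L}$ to the left of $\Phi^{-1}(\mathbb P(D_j>0))$. By (4), $\{D_j>0\}$ contains the $m\tau/2$-neighborhood of $\{D_j>m\}$. Isoperimetry now gives
$$\mathbb P(D_j>m)\le e^{-cm\tau\sqrt{\log L}}\,\mathbb P(D_j>0).$$
Subtract and sum over $j$. The last assertion follows from $4B_j=\operatorname{sech}^2(D_j/2)$. ∎

**Proof of Lemma 3.2.** Let $Z_j=\sum_{k\le j}e^{G_k/\tau}$. For $j\ge2$, applying (4) to the first $j$ tokens gives $\partial_j\log(Z_j/Z_{j-1})\ge\kappa p^{(j)}/\tau$. These logarithms are nonnegative, so integration by parts and telescoping give
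$$\frac\kappa\tau\sum_{j\ge2}\mathbb Ep^{(j)}\le\mathbb E\Big[G_*\log\frac{Z_L}{Z_1}\Big]\le\mathbb E\Big[G_*\Big(\frac{2G_*}\tau+\log L\Big)\Big].$$
Conclude using $\mathbb EG_*^2\le C\ell$. ∎

## Appendix C. Proofs for Section 4: End-to-End Stability

One-step estimates below are conditional on $\mathcal F_n$ and hold on $\mathcal G_n$. We write $w_i=|\dot x_i|$, so that $t_i\le Cw_i$.

### C.1 Preliminaries on One Attention Row

Fix a row $i$ and a head. Since $\dot u_i\perp u_i$, the vectors $q=W^Qu_i$ and $q'=W^Q\dot u_i/t_i$ are independent standard Gaussians. Write
$$q=\sqrt{d_h}\,\rho\, e_1,\qquad q'=\sqrt{d_h}\,(\zeta e_1+\rho'e_2),$$
with $e_1,e_2$ orthonormal and $\rho,\rho'>0$. Given $W^Q$, the vectors $g=(W^K)^\top e_1$ and $g'=(W^K)^\top e_2$ are independent standard Gaussians. The scalars are independent, with
$$\rho^2\sim\chi^2_{d_h}/d_h,\qquad\zeta\sim N(0,1/d_h),\qquad\rho'^2\sim\chi^2_{d_h-1}/d_h.$$
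Since $d_h\ge2$, we have $\mathbb E\rho^{-1}\le C$.

The row is the softmax of Section 3 on $\mathcal V_i$, at temperature $\tau/\rho$. Its output has derivative
$$\dot y=\sum_jp_j\dot u_j+\frac1\tau\sum_jp_j(u_j-y)\xi_j,\qquad\xi_j=t_i\langle\zeta g+\rho'g',u_j\rangle+\rho\langle g,\dot u_j\rangle.\tag{5}$$
We have $p_j|u_j-y|\le2B_j$ and $\sum_jB_j\le1$. Thus, for $s\in\{1,2\}$,
$$|\dot y|^s\le C\sum_jp_jt_j^s+C\tau^{-s}\sum_jB_j|\xi_j|^s.\tag{6}$$
If only one token is visible, the second sum vanishes.

The tangent update is
$$\dot x_i^{n+1}=\dot x_i+\alpha W^Ov_i,\qquad |v_i|\le C|\dot o_i|+w_i|o_i|,\tag{7}$$
where $v_i=r_i\dot o_i+\dot r_io_i$ is independent of $W^O$. Averaging over $W^V$ gives $\mathbb E|\dot o_i|^2=H^{-1}\sum_h|\dot y_{ih}|^2$. In a feed-forward sublayer, $\mathbb E|\dot o_i|^2\le4t_i^2$. In both cases $\mathbb E|o_i|^2\le4$. Therefore
$$\mathbb E\big[(w_i^{n+1})^2\mid W^Q,W^K\big]\le(1+C\alpha^2)w_i^2+C\sum_h\Big(\tau_*^2\sum_{j\ne i}p_jw_j^2+A^2\sum_jB_j\xi_j^2\Big).\tag{8}$$
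The value term with $j=i$ has been absorbed in the first term. In feed-forward sublayers, the sum over heads is absent.

**Lemma C.1 (A near-tie amplifies).** Let $\tau\le\tau_0$, $|\mathcal V_i|\ge2$ and $m>0$. Condition on a value of $W^Q$ with $\rho,\rho'\in[1/2,2]$. There is a set $\mathcal A$ of Gaussian measure at least $c\min\{1,m\tau\sqrt{\log|\mathcal V_i|}\}$ such that, given any $g\in\mathcal A$, with probability at least $1/4$,
$$\alpha|W^V(\dot y-\lambda_iy)|\ge ce^{-m}At_i.$$

*Proof.* Take the event of Theorem 3.1(2), and let $j$ be its index. Let $\Sigma=\sum_kp_k(u_k-y)(u_k-y)^\top$. Then
$$\langle u_j,\Sigma u_j\rangle=\sum_{k<k'}p_kp_{k'}\langle u_j,u_k-u_{k'}\rangle^2\ge\kappa^2B_j\ge\kappa^2e^{-m}/4.$$
By (5), $\dot y-\lambda_iy$ depends on $g'$ only through the summand $\tau^{-1}t_i\rho'\Sigma g'$. Its component along $u_j$ is thus Gaussian with standard deviation at least $ce^{-m}t_i/\tau$. A Gaussian of any mean exceeds half its standard deviation in absolute value with probability at least $1/2$. Independently, $|W^Vv|\ge|v|/(2\sqrt H)$ with probability at least $1/2$ for each fixed $v$. ∎

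We also use two elementary facts.

- **(E1)** If $Y\ge0$ and $\mathbb EY^2\le C\,\mathbb EY$, then $\mathbb E\min(Y,1)\ge\mathbb EY/(1+C)$. This is Cauchy–Schwarz applied to $Y=\sqrt{\min(Y,1)}\sqrt{Y\max(Y,1)}$.
- **(E2)** If $N$ adapted variables in $[0,1]$ have conditional means at least $\mu$, their sum is at least $N\mu/2$ with probability at least $1-e^{-N\mu/8}$. This follows from $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$ and Markov's inequality.

### C.2 Proof of Theorem 4.1(a)

The probability of attending to a token may be correlated with the size of its perturbation. We remove this dependence by dominating the attention weights over blocks of sublayers.

**Blocks.** Split the sublayers into consecutive blocks of length $\lceil c/(\alpha\ell)^2\rceil$, the last possibly shorter. There are at most $1+CN\alpha^2\ell^2$ blocks. In the block starting at $n_0$, write $\bar u_j=u_j^{n_0}$. For small $c$, (G2) gives $|u_j-\bar u_j|\le1/\ell$ at the input of every sublayer in the block.

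**Dominating weights.** Let $R=8\sqrt\ell$. Let $\mathcal E$ be the event that, for all $k$,
$$|\langle g,u_k\rangle|\le R,\qquad|\langle g,\bar u_k\rangle|\le R,\qquad|\langle g,u_k-\bar u_k\rangle|\le R/\ell.$$
Then $\mathbb P(\mathcal E^c)\le L^{-20}$. For $j\in\mathcal V_i$, let $\bar p_{ij}(g)$ be the softmax weight computed from the reference tokens $\bar u_k$ at temperature $\tau/\rho$. With $\eta=2R/(\kappa\ell)$, set
$$\hat p_{ij}=\mathbf 1\{|\langle g,\bar u_j\rangle|\le R\}\ \bar p_{ij}(g+\eta\bar u_j).$$
The shift raises each difference $\langle g,\bar u_j-\bar u_k\rangle$, $k\ne j$, by at least $2R/\ell$. Comparing these differences, and then translating the Gaussian density, gives
$$p_j\le\hat p_{ij}\ \text{ on }\mathcal E,\qquad\mathbb E_g\hat p_{ij}\le e^{\eta R+\eta^2/2}\,\mathbb E_g\bar p_{ij}\le C\,\mathbb E_g\bar p_{ij}.\tag{9}$$
Put $f_{ij}=(1+\rho)(\hat p_{ij}+1/L)$ and $\omega_{ij}=\mathbb E_{\rho,g}f_{ij}$. Then $\omega_{ij}\ge1/L$ and $\sum_j\omega_{ij}\le C$.

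**Adapted norms.** Define
$$\|v\|_{ij}^2=|v|^2+\ell\langle v,\bar u_j\rangle^2+\omega_{ij}^{-1}\,\mathbb E_{\rho,g}\big[f_{ij}\langle g,v\rangle^2\big].$$
These norms and the $\omega_{ij}$ depend only on the reference tokens. The probability density $f_{ij}/\omega_{ij}$ has $L^2$ norm at most $4L$. Jensen's inequality and Cauchy–Schwarz therefore give
$$\mathbb E[Yf_{ij}/\omega_{ij}]\le8\log\big(4L(\mathbb Ee^{Y/4})^{1/2}\big).$$
Take $Y=\langle g,v\rangle^2$ with $|v|=1$, and then $Y=|g|^2$. This shows that the quadratic form $\|\cdot\|_{ij}^2$ has operator norm at most $C\ell$ and trace at most $Cd$. Moreover,
$$\|\dot u_j\|_{ij}\le C\|\dot x_j\|_{ij}+C\sqrt\ell\,|\langle\dot x_j,u_j\rangle|\le C\|\dot x_j\|_{ij},$$
where the last step uses $|u_j-\bar u_j|\le1/\ell$.

**One row.** Let $s\in\{1,2\}$. By (5), $\mathbb E[|\xi_j|^s\mid\rho,g]\le C\psi_j$, where
$$\psi_j=t_i^s(1+G_j^2/d_h)+\rho^s|\langle g,\dot u_j\rangle|^s.$$
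The second summand is constant along $u_j$, since $\dot u_j\perp u_j$. By (4) and integration by parts,
$$\frac{\kappa\rho}\tau\,\mathbb E_g[B_j\psi_j]\le\mathbb E_g\big[p_jG_j(\psi_j-2t_i^s/d_h)\big]\le\mathbb E_g\big[p_j|G_j|\psi_j\big].$$
Divide by $\rho$, average, and sum over $j$. The first summands of the $\psi_j$ contribute at most
$$Ct_i^s\,\mathbb E(G_*+G_*^3/d_h)\le C\sqrt\ell\,t_i^s.$$
For each $j$, the second summand contributes at most $R\,\omega_{ij}\|\dot u_j\|_{ij}^s$ on $\mathcal E$. Off $\mathcal E$ it contributes at most $CL^{-10}t_j^s$, by Cauchy–Schwarz. Also $\mathbb Ep_j\le\omega_{ij}$. Substituting in (6),
$$\mathbb E|\dot y|^s\le C(1+\tau^{1-s}\sqrt\ell)\Big(w_i^s+\sum_j\omega_{ij}\|\dot x_j\|_{ij}^s\Big).\tag{10}$$

**Iteration.** For each adapted norm, the trace bound gives $\mathbb E\|W^Ov\|^2\le C|v|^2$. Apply the triangle inequality to (7) if $s=1$, and orthogonality if $s=2$. In both cases,
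$$\mathbb E\|\dot x_k^{n+1}\|^s\le\|\dot x_k\|^s+C\alpha^s\,\mathbb E|v_k|^s.$$
In attention sublayers, $\mathbb E|\dot o|\le\sqrt H\,\mathbb E|\dot y|$ and $\mathbb E|\dot o|^2=\mathbb E|\dot y|^2$. Set
$$\mu_1=\alpha\sqrt{H\ell},\qquad\mu_2=\alpha^2(1+\sqrt\ell/\tau),\qquad V_n=\max_{i,j,k}\mathbb E\big[\mathbf 1_{\mathcal G_n}\|\dot x_k^n\|_{ij}^s\mid\mathcal F_{n_0}\big].$$
The $\omega_{ij}$ are $\mathcal F_{n_0}$-measurable and have bounded row sums. Hence (10) gives $V_{n+1}\le(1+C\mu_s)V_n$ within the block.

In the first block the reference tokens are deterministic, so we may use unconditional expectations. The trace bound and the isotropy of $\dot x^0_k$ then give $V_0\le C$. At the start of each later block, $V_{n_0}\le C\ell\,\mathbf 1_{\mathcal G_{n_0}}\sum_k(w_k^{n_0})^s$. Each new block thus costs a factor $C\ell L\le e^{C\ell}$, and
$$\mathbb E[\mathbf 1_{\mathcal G_{2N}}S_i^s]\le C\exp(CN\mu_s+CN\alpha^2\ell^3).$$
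By (1), $N\alpha^2\ell^3\le\Gamma\sqrt\ell$. Apply Markov's inequality with the better value of $s$. ∎

### C.3 Proofs of Theorem 4.1(b) and Corollary 4.2

Take $i=L$ and $m=\frac12\log(2+A)$, so that $m\tau\sqrt\ell\le1$. The event $\rho,\rho'\in[1/2,2]$ has probability at least $c$. Hence the conclusion of Lemma C.1 holds independently in each head with probability at least $\pi=cm\tau\sqrt\ell$.

Let $K_n$ count these heads, and put $Y_n=\min(1,A^2)K_n$. Then $\alpha^2|z_L^n|^2/(t_L^n)^2\ge cK_nA^2/(2+A)$. Considering $A\le1$ and $A>1$ separately,
$$\log\big(1+c\alpha^2|z_L^n|^2/(t_L^n)^2\big)\ge cm\min(Y_n,1).$$

To bound $\mathbb E\min(Y_n,1)$ from below, we may replace $K_n$ by a binomial $(H,\pi)$ variable. Since $m\min(1,A^2)\le A$, the resulting mean satisfies
$$\mu:=\min(1,A^2)H\pi\le C\alpha\sqrt{H\ell}\le C.$$
The second moment is at most $\mu+\mu^2$, so (E1) gives $\mathbb E\min(Y_n,1)\ge c\mu$.

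Set $Y_n=1$ off $\mathcal G_n$, and apply (E2) to the $N$ attention sublayers. Since $Nm\mu\asymp\Lambda(\tau)$, (G3) proves part (b). ∎

Sufficiency in Corollary 4.2 is part (a). If $\Gamma\sqrt\ell$ is unbounded, part (b) at $\tau=\tau_*$ shows that $S_L\to\infty$ in probability along a subsequence. ∎

### C.4 Proof of Theorem 4.3

Let $T_n=\sum_i(w_i^n)^2$ and $Y_n=\log\big(\mathbb E[T_{n+1}\mid\mathcal F_n,W_n^Q,W_n^K]/T_n\big)$, conditioning only on $\mathcal F_n$ in feed-forward sublayers. By (7), $Y_n\ge0$. By (8),
$$Y_n\le CL\alpha^2+\sum_{i,h,j}\log(1+CA^2B_j\xi_j^2/T_n).$$
Average one summand over $\zeta,\rho',g'$ using Jensen's inequality. We have $B_j\le e^{-|D_j|}$, and $\log(1+ax)\le a\log(1+x)$ for $a\ge1$. The result is therefore at most
$$C(1+G_j^2)\big(1+\rho^2\langle g,\dot u_j\rangle^2/t_j^2\big)\log(1+A^2e^{-|D_j|}).$$
Integrate first over $G_j$, holding the orthogonal part of $g$ fixed. The middle factor is constant, and $(1+G_j^2)$ times the Gaussian density is bounded. Changing variables to $D_j$ costs at most $\tau/(\kappa\rho)$, by (4). The expectation of the summand is thus at most
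$$C\tau\int_{\mathbb R}\log(1+A^2e^{-|x|})\,dx\le C\tau\log^2(1+A).$$
Hence $\mathbb E\sum_n\mathbf 1_{\mathcal G_n}Y_n\le CL^2(\Lambda(\tau)+1)$. Also, $T_n\exp(-\sum_{k<n}Y_k)$ is a nonnegative martingale of mean $L$. Apply Markov's inequality to both quantities, and use $S^2\le CT_{2N}$ on $\mathcal G_{2N}$. ∎

### C.5 Proof of Theorem 4.4(a)

Without a mask, use Theorem 4.1(a) with $\delta=L^{-2}$ and a union bound. We turn to the causal mask.

**Choice of moment.** By (1), $1\le\Gamma\le1/\tau_*\le\tau_*/\tau^2$. Hence
$$s=1-\frac{\log\Gamma}{\log(\tau_*/\tau^2)}\in[0,1],\qquad NH\tau A^s=\Xi,\qquad NH\tau_*^s=\Xi^2,\tag{11}$$
where the identities follow from $\Gamma=NH\tau_*$. In this subsection only, replace $s$ by $\max(s,1/\ell)$. Since $A\le L$, we still have $NH\tau A^s\le e\,\Xi$ and $NH\tau_*^s\le\Xi^2$.

Concavity and subadditivity of $x\mapsto x^{s/2}$ turn (8) into
$$\mathbb E(w_i^{n+1})^s\le(1+C\alpha^2)w_i^s+CH\tau_*^s\sum_{j<i}\mathbb E[p_j^{s/2}]\,w_j^s+CHA^s\sum_{j\le i}\mathbb E\big[B_j^{s/2}|\xi_j|^s\big].\tag{12}$$

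**Fractional row moments.** Let $\mathcal E'$ be the event that $\rho\ge1/2$, $G_*\le R$, and $|\xi_j|\le C\ell(t_i+t_j)$ for all $j$. Each $\xi_j$ is a sum of three products of sub-Gaussian variables, and $d_h\ge\ell^3$. Thus $\mathbb P(\mathcal E'^c)\le CL^{-20}$ for a suitable $C$.

Put $m=12\ell^2$ and $\pi_{ij}=\mathbb Ep_j$. We claim that
$$\mathbb P(|D_j|\le m,\ \mathcal E')\le Cm\tau\sqrt\ell\,\pi_{ij}.\tag{13}$$
Condition on a value $\rho\ge1/2$ and on the part of $g$ orthogonal to $u_j$. By (4), the values of $G_j$ with $|D_j|\le m$ form an interval of length at most $4m\tau/\kappa\le C/\sqrt\ell$. We may assume that it meets $[-R,R]$. Adjoin an interval of length $1/\sqrt\ell$ on its right. The Gaussian density varies by a bounded factor over the two intervals, and $p_j\ge1/2$ on the second. This proves (13).

If $|D_j|>m$, then $B_j^{s/2}\le L^{-6}$ and $p_j^{s/2}\le2p_j+L^{-6}$. Combine this with (13), Cauchy–Schwarz off $\mathcal E'$, and $\tau\ge1/L$ to get
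$$\mathbb Ep_j^{s/2}\le C(\pi_{ij}+1/L),\qquad\mathbb E\big[B_j^{s/2}|\xi_j|^s\big]\le C\ell^4\tau(\pi_{ij}+1/L)(w_i^s+w_j^s).$$

**Ordered chains.** Use the blocks of Appendix C.2, and put $\beta_j=\mathbb E_{\rho,g}\bar p_{jj}+1/L$. Adding competitors lowers a softmax weight, so $\bar p_{ij}\le\bar p_{jj}$ for $j\le i$. By (9), $\pi_{ij}+1/L\le C\beta_j$. Lemma 3.2, averaged over $\rho$, gives $\sum_j\beta_j\le C\ell$.

Define $(\mathsf Pv)_i=\sum_{j<i}\beta_jv_j$. Its $k$-th power sums over strictly ordered indices, so
$$\|\mathsf P^k\|_{\infty\to\infty}\le(C\ell)^k/k!.$$
Let $v_i^n=\mathbb E[\mathbf 1_{\mathcal G_n}(w_i^n)^s\mid\mathcal F_{n_0}]$. We have $\tau A^s\le\tau_*^s$ and $\sum_j(\pi_{ij}+1/L)\le2$. So (12) gives, coordinatewise,
$$v^{n+1}\le\Big(1+C\alpha^2+\frac{C\ell^4\Xi}N\Big)v^n+\frac{C\ell^4\Xi^2}N\,\mathsf Pv^n.$$
Over one block, $\|v^n\|_\infty$ therefore grows by at most
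$$e^{C\ell^4\Xi}\sum_{k\ge0}\frac{(C\ell^5\Xi^2)^k}{k!^2}\le e^{C\ell^4\Xi},$$
where we used $\sum_kx^k/k!^2\le e^{2\sqrt x}$.

Moving the maximum over tokens inside the expectation costs a factor $L$ per block, and there are at most $C\ell^2$ blocks. Hence $\mathbb E[\mathbf 1_{\mathcal G_{2N}}S^s]\le e^{C\ell^6\Xi}$. Markov's inequality and $s\ge1/\ell$ finish the proof. ∎

### C.6 Proof of Theorem 4.4(b)

Since $L\ge\tau^{-2}\ge c_0^{-2}$, the choice of $c_0$ lets us assume that $L$ and $\ell$ exceed any required constant.

**Reduction.** Keep only the first $\min\{N,\lfloor(\alpha\ell)^{-2}\rfloor\}$ layers. This lowers $\Gamma$ and $\Xi$ by a factor of at most $2\ell^2$. By (G3), the remaining layers reduce $S$ by at most a constant factor. If the new $\Gamma$ is below $1$, (G3) already gives the claim.

It therefore suffices to prove $\log S\ge c\,\Xi-C$, with failure probability $e^{-c\Xi}+e^{-cd}$, when $\alpha^2N\le\ell^{-2}$ and $\Gamma\ge1$. In this case
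$$\Gamma\le\frac1{\tau\ell^2},\qquad|\langle u_i^n,u_j^n\rangle|\le\frac C\ell\quad\text{on }\mathcal G_n,\ i\ne j,\tag{14}$$
where the second bound follows from (G2).

Without a mask, put $s=1$ and $k_0=1$. Under the causal mask, take $s$ from (11) and $k_0=\lceil\Xi\rceil$. In both cases,
$$H\tau A^s=\Xi/N\le1,\qquad H\tau_*^s/k_0\asymp\Xi/N.\tag{15}$$
Let $K=2/c_1$, where $c_1\in(0,1]$ is a constant determined below, independently of $K$. If $A^s<4K$, then $\Xi\le4KNH\tau\le C\Lambda(\tau)/\log(2+A)$, and Theorem 4.1(b) suffices. So assume $A^s\ge4K$.

**The population.** Form $k_0$ consecutive groups of $\lfloor(L-1)/k_0\rfloor$ positions, starting at position $2$. Put $f_0=\lceil K\tau^{-s}\rceil$. By (14), $k_0f_0\le4KL/\ell^2$, so each group has at least $2f_0$ members.

We maintain a set $I$ of $f$ tokens within one group, together with a level $\sigma$. The invariant is that $t_j^n\ge\sigma$ on $\mathcal G_n$ for all $j\in I$, at the current time and at all later times $n$. By (G3), we can start with $f_0$ tokens of the first group and a constant level $\sigma_0>0$.

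The construction proceeds in phases, each lasting one or more layers.

| Phase | Used when | Pool of rows | Target $f'$ | New level $\sigma'$ |
|---|---|---|---|---|
| Tie | $f\ge A^s$ | $I$ | $\lceil KfA^{-s}\rceil$ | $c_1A\sigma$ |
| Copy | $f<A^s$ | next group (the only group, if unmasked) | $\lceil Kf\tau_*^{-s}\rceil$ | $c_1\tau_*\sigma$ |

A phase ends once $f'$ distinct rows of its pool have *succeeded*, in the sense defined below. We then take $f'$ of these rows as the new $I$.

In both cases, $f'\le f_0$, the target is at most half the pool, and $f'\sigma'^s\ge2f\sigma^s$. After $k$ completed phases, therefore,
$$\sigma\ge2^k\sigma_0.\tag{16}$$
We stop if $\mathcal G_n$ fails, if some $t_j^n$ exceeds $e^\Gamma$, or, in the causal case, once $k_0-1$ phases are complete. The last rule ensures that a next group always exists. On $\mathcal G_{2N}$, either of the last two rules already gives the desired bound, by (G3) or (16).

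**Regular heads.** Call a head *regular* if, for all $i\ne i'$,
$$\rho_i,\rho_i'\in[1/2,2],\qquad|\zeta_i|\le1,\qquad|\cos(q_i,q_{i'})|\le C/\ell.$$
By (14), $d_h\ge\ell^3$, chi-squared concentration and a union bound, this has probability at least $1/2$. Given $W^Q$, the vectors $g_i,g_{i'}$ have cross-covariance $\cos(q_i,q_{i'})I$. When correlations are at most $C/\ell$, hypercontractivity bounds the joint probability of two events of probability $\pi\ge L^{-2}$ by
$$\pi^{2-2C/\ell}\le C\pi^2.\tag{17}$$

Fix the matrix $W^Q$ of a regular head and a row $i$ in the pool. We construct a set $\mathcal A_i$ of Gaussian measure exactly $\pi$, where $\pi=c\tau$ in a tie phase and $\pi=cf/L$ in a copy phase. With probability at least $\pi/4$, we will have both $g_i\in\mathcal A_i$ and
$$\alpha|W^V(\dot y-\lambda_iy)|\ge\begin{cases}cA\sigma&\text{in a tie phase},\\ c\tau_*\sigma&\text{in a copy phase}.\end{cases}\tag{18}$$
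A row *succeeds* when both occur in a regular head. The left side of (18) is at most $\alpha|z_i^n|$. Thus (G3) preserves the invariant at level $\sigma'$, for a suitable constant $c_1$.

**Tie phase.** Apply Lemma C.1 with $m=1$, and intersect its set with a half-space to make the measure exactly $\pi$.

**Copy phase.** Define $a$ by $1-\Phi(a)=c_2/L$, for a small constant $c_2$. Then $1\le a\le2\sqrt\ell$ and $1-\Phi(a-1/a)\le Cc_2/L$. For $j\in I$, consider the event
$$G_j>a,\qquad G_k\le a-1/a\ \text{ for all }k\ne j.$$
Apply (17) to the scalar pairs $(G_j,G_k)$, whose correlations are controlled by (14). A union bound shows that the event has probability at least
$$c_2/L-CL(c_2/L)^2\ge c_2/(2L).$$
These events are disjoint for different $j$, and every $j\in I$ is visible to row $i$. Let $\mathcal A_i$ be a subset of their union with measure $\pi=c_2f/(2L)$.

On the event with index $j$,
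$$1-p_j\le\epsilon:=Le^{-1/(4\tau\sqrt\ell)}.$$
All $t_k$ are at most $e^\Gamma$. By Chebyshev's inequality, $\max_k|\xi_k|\le L^2e^\Gamma$ except with probability $CL^{-3}\le\pi/2$. When both bounds hold, (5) and $\sum_kB_k\le2\epsilon$ give
$$|\dot y-\dot u_j|\le6L^3e^\Gamma\epsilon\le6e^{-1/(8\tau\sqrt\ell)}\le\sigma_0/4.$$
Here we used (14) and $1/L\le\tau\le c_0\ell^{-5/2}$. Also $|y-u_j|\le2\epsilon\le1/2$. Since $\dot u_j\perp u_j$ and $t_j\ge\sigma\ge\sigma_0$,
$$|\dot y-\lambda_iy|\ge\frac{t_j+|\lambda_i|}{\sqrt2}-\frac{\sigma_0}4-\frac{|\lambda_i|}2\ge\frac\sigma4.$$
With probability at least $1/2$ over $W^V$, this gives (18).

**Rate of progress.** In either phase, $\pi\ge L^{-2}$ and $H\pi\le1$. For copy phases, the latter follows from $Hf/L\le H\tau_*/(\tau L)$.

In one head, a row succeeds with probability between $\pi/8$ and $\pi$. By (17), two given rows both succeed with probability at most $C\pi^2$. Heads are conditionally independent. So in one layer, a row succeeds with probability of order $H\pi$, and two rows both succeed with probability at most $C(H\pi)^2$.

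Let $Y$ be the number of rows that first succeed in this layer during the current phase, divided by $f'$. At least half the pool is still available. By (15),
$$\mathbb EY\asymp\frac{|\mathrm{pool}|\,H\pi}{f'}\asymp\frac\Xi N,\qquad\mathbb EY^2\le\mathbb EY+C(\mathbb EY)^2\le C\,\mathbb EY.$$
Set $Y=1$ after stopping. By (E1) and (E2), the sum of $\min(Y,1)$ over the $N$ layers is at least $c\,\Xi$, except with probability $e^{-c\Xi}$.

Each phase contributes less than $2$ to this sum. If the construction has not stopped, it has therefore completed at least $c\,\Xi-1$ phases. On $\mathcal G_{2N}$, (16) gives $\log S\ge c\,\Xi-C$. ∎

## Appendix D. Extended Related Work

**Sharp attention.** Giorlandino and Goldt [2025] use the random energy model to compute the limit of $\mathbb E\sum_jp_j^2$ for simplex inputs, and the mean squared query and key gradients of one layer. Their formula contains the scale $\tau\sqrt{\log L}$ of Theorem 3.1, which here holds at finite length for arbitrary separated tokens. Chen et al. [2025] locate a critical logit scale for long contexts in a simplified attention model. These transitions concern the concentration of a single row. The temperature $\tau_*$ is set by the residual scale and governs composition through depth.

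**Typical and mean-square growth.** Cowsik et al. [2024] and Alekseev [2026] propagate averaged Jacobian norms. Scardala et al. [2026] distinguish pathwise from mean-square exponents at synchronized configurations. For separated tokens, Lemma C.1 gives $\mathbb E\,\alpha^2|z_L|^2/t_L^2\ge c\alpha^2\sqrt\ell/\tau$ at every $\tau\le\tau_0$. This second moment shows no transition at $\tau_*$.

**Residual scaling.** Marion et al. [2022] identify $N^{-1/2}$ as the critical scale for residual networks with independent weights and a fixed nonlinearity. Dey et al. [2025] advocate $1/N$ for transformers on feature-learning grounds. Corollary 4.2 obtains the exponent $1$ from stability across logit scales.

**Sources of the methods.** Freezing and fractional-moment bounds are classical for directed polymers on trees [Derrida and Spohn, 1988], which guided Theorem 4.4. Theorem 3.1(1) uses the standard Gaussian integration by parts of spin-glass theory and is akin to anti-concentration for Gaussian maxima [Chernozhukov et al., 2015]. Inequality (3) with $a=2$ is a known bound for inverse noncentral chi-squared moments [Casella and Hwang, 1982]. The factor $\theta$, the worst-token formulation and the split into value and attention-weight pathways follow Emadi [2026].
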